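\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C.\arabic{condition}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\UU}{\mathbb U}
\newcommand{\TT}{\mathbb T}
\newcommand{\ff}{\mathsf f}
\newcommand{\Sf}{\mathsf S}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Root-$n$ regression of hierarchical survival comparisons on covariate differences without a link function or linear predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic index and win ratio regressions usually make three assumptions: a comparison depends on the covariates through their difference, it does so through a linear predictor, and the link is known. We show that the last two are not needed for inference at the parametric rate. Let the regression be an unknown function of the difference of $d$ continuous covariates. Suppose that the covariate density is bounded away from zero on a box, the event times have bounded conditional densities, the covariate density and outcome law are H\"older in the covariates with an unknown and arbitrarily small exponent $\alpha$, and the censoring weights are known or asymptotically linear. For every fixed $d$, we construct an estimator whose error, multiplied by $\sqrt n$, converges to a Gaussian process in the supremum norm on compact sets of interior differences. This gives simultaneous confidence bands and root-$n$ inference for the treatment comparison at equal covariates. The reason is that restricted hierarchical comparisons order the individuals, which forces the localized Fourier coefficients of the regression function to be $\rho$-summable for some $\rho<1/2$. Without the difference assumption the Gaussian limit persists in $L^2$, but the minimax error for the treatment comparison is at least of order $n^{-4\alpha/(4\alpha+d)}$. With it, every linear smoother of the comparisons still has worst-case error at least of order $n^{-4\alpha/d}$.
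\end{abstract}

\noindent\textbf{Keywords:} Composite endpoints, curse of dimensionality, inverse probability of censoring weighting, probabilistic index model, simultaneous confidence bands, win statistics

\section{Introduction}

A hierarchical endpoint compares two patients on death first and turns to nonfatal events only when death does not separate them (Pocock et al., 2012). Two families of regression models describe such comparisons: the probabilistic index model (PIM) of Thas et al.\ (2012), which splits ties, and the proportional win-fractions model of Mao and Wang (2021), which discards them. Fang, Cao, Mao and Li (2026) developed the PIM for censored hierarchical outcomes at a fixed restriction time. They proved asymptotic normality of its coefficients under three weighting schemes, one of which builds on the conditional tie weights of Fang and Li (2026). Huang et al.\ (2026) gave doubly robust and efficient estimators of win ratio regression coefficients. In their standard form, these models make three assumptions. The comparison depends on two covariate vectors through their difference, the difference enters through a linear predictor, and the link function is known.

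Dropping all three assumptions is expensive. With $d$ continuous covariates and bandwidth $h$, the covariate-specific win ratio estimator of Li and Wang (2026) converges at rate $(nh^d)^{-1/2}$. Graham et al.\ (2021) showed that the pointwise minimax rate for general pairwise regression of smoothness $\alpha$ is $n^{-\alpha/(2\alpha+d)}$. Keeping only the first assumption still leaves an unknown function of $d$ variables, so one would expect the rate to deteriorate with $d$ in that case too.

We prove that it does not. The result requires a covariate density bounded away from zero on a box, bounded conditional event densities, H\"older continuity in the covariates of some order $\alpha>0$, and known or asymptotically linear censoring weights. Under these conditions, and for every fixed $d$, the unknown function can be estimated at rate $n^{-1/2}$ in the supremum norm over interior differences, with a Gaussian limit. The estimator does not need to know $\alpha$. It covers both treatments of ties and all three weighting schemes of Fang et al.\ (2026). To first order, it behaves as if every individual could be compared with infinitely many partners matched exactly on all covariates. We also prove that the rate is optimal, that some smoothness is necessary, and that for small $\alpha/d$ the rate can be attained neither without the difference assumption nor by a linear smoother.

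The proof rests on a restriction hidden in the model. Because a restricted hierarchical comparison orders the individuals, the integral operator whose kernel is the win probability has singular values decaying faster than $j^{-2}$, whatever the dimension. If that kernel is a function of a difference, then after localization the singular values are the moduli of its Fourier coefficients. The regression function is therefore sparse in frequency, although no sparsity has been assumed.

Several ingredients have precedents. Frees (1994) and Gin\'e and Mason (2007) obtained root-$n$ kernel estimators for densities of sums and differences, where negligible bias requires smoothness that grows with the dimension. Horowitz (1996) estimated the error law of a transformation model at rate $n^{-1/2}$, which removes the link but keeps the linear predictor. The connection between small singular values of Toeplitz operators and concentrated spectra is classical; see Rochberg (1987) and Eldar et al.\ (2020). That selecting coefficients can beat every linear method is familiar from Donoho and Johnstone (1998). What is new here is that ordered comparisons supply enough sparsity for pointwise root-$n$ inference in every dimension, together with an estimator that exploits it under censoring and an unknown covariate density.

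\section{Modeling hierarchical comparisons through covariate differences}
\label{sec:model}

Individual $i$ has covariates $X_i=(A_i,V_i)$, death time $T_{0i}$, and nonfatal event times $T_{1i},\ldots,T_{Qi}$ in decreasing order of priority. A nonfatal time is infinite if death comes first. The variable $A_i$ takes finitely many values and includes treatment. The continuous covariates $V_i$ take values in a box, which we rescale to $\cV=[0,1/4]^d$. Given a restriction time $L$, two individuals are compared on $T_0\wedge L$, then on $T_1\wedge T_0\wedge L$ if they are tied, and so on, with later times favorable. The response $H_{ij}$ is $1$, $0$ or $1/2$ when $i$ wins, loses or ties.

This rule can be encoded by one real score. Put $u_q(t)=(q+t/L)/(2Q+2)$ for $0\le t<L$, and call the range of $u_q$ tier $q$. If $q$ is the highest-priority component on which individual $i$ has an event before $L$, set $U_i=u_q(T_{qi})$. If there is none, let $U_i$ be an independent uniform variable on $[1/2,1)$. With continuous event times, $i$ wins against $j$ exactly when $U_j<U_i\wedge\frac12$, and the pair is tied exactly when both scores are at least $1/2$.

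Let $f(u\mid x)$ and $S(u\mid x)$ be the conditional density and survival function of $U_i$. For $\tau\in\{1,1/2\}$, define
\[
\mu(x,x')=\int_0^\tau S(u\mid x)f(u\mid x')\,du,\qquad\text{so that}\qquad
\mu(x,x')+\mu(x',x)=1-S(\tau\mid x)S(\tau\mid x').
\]
The ratio $\mu(x,x')/\{\mu(x,x')+\mu(x',x)\}$ is the conditional probabilistic index when $\tau=1$ and the conditional win fraction when $\tau=1/2$. Its odds are the win odds and the win ratio, respectively.

Fix two levels $a,b$ of $A$, possibly equal, an open set $\cZ_0\subseteq(-1/4,1/4)^d$, and a compact set $\cZ\subset\cZ_0$. The \emph{difference model} states that, for some unspecified function $m$,
\begin{equation}
\frac{\mu(x,x')}{\mu(x,x')+\mu(x',x)}=m(v-v')\quad\text{for }x=(a,v),\ x'=(b,v'),\ v,v'\in\cV,\ v-v'\in\cZ_0 .
\label{eq:model}
\end{equation}
When $a$ and $b$ denote treatment and control, $m(0)$ is the treatment comparison at equal covariates. To estimate it, we need \eqref{eq:model} only on a neighborhood of zero.

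With $\tau=1$, model \eqref{eq:model} contains every PIM whose predictors are functions of $X_i-X_j$, under every link. With $\tau=1/2$, it contains the proportional win-fractions model, and hence the bivariate Lehmann families of Oakes (2016). It is not a single-index model. Appendix \ref{app:lower} shows that, with $\tau=1$, every smooth periodic function of $d$ variables arises as $m-1/2$ after multiplication by a small constant.

The target is also defined when \eqref{eq:model} fails. For $c\in\{a,b\}$, let $p_c(v)$ be the density of $(A,V)$ at $(c,v)$, set to zero outside $\cV$. Writing $x=(a,v)$ and $x'=(b,v-z)$, put
\begin{equation}
g(z)=\int p_a(v)p_b(v-z)\mu(x,x')\,dv,\qquad
w(z)=\int p_a(v)p_b(v-z)\{\mu(x,x')+\mu(x',x)\}\,dv .
\label{eq:gw}
\end{equation}
Then $m=g/w$ is the probabilistic index or win fraction among all pairs with levels $(a,b)$ and difference $z$. It agrees with the function in \eqref{eq:model} when the model holds.

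\section{Censoring weighted estimation with selected frequencies}
\label{sec:estimation}

We regard functions of $v$ or $z$ as functions on the torus $\TT=\mathbb R^d/\mathbb Z^d$. Write $e_k(z)=\exp(2\pi\mathrm i\,k^\top z)$ and $\phi[k]=\int_\TT\phi\,e_{-k}$ for $k\in\mathbb Z^d$. For vectors, $|\cdot|$ is the maximum norm. Let $Z_{ij}=V_i-V_j$. The sample is split into three folds whose sizes differ by at most one. The first fits the weights, the second selects frequencies, and the third solves an estimating equation. The symbol $\UU$ denotes the average over ordered pairs of distinct individuals in the fold in use.

\subsection{Weighted comparisons}

Let $C_i$ be the censoring time, $S_C(t\mid x)=P(C_i\ge t\mid X_i=x)$, and $\cO_i$ the observed record. Each scheme of Fang et al.\ (2026) can be described by a nonnegative function $R_i$ and a measure $N_i$ on $[0,1)$. Both are computed from $\cO_i$ and satisfy
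\begin{equation}
E\{R_i(u)\mid X_i\}=S(u\mid X_i),\qquad E\{N_i(du)\mid X_i\}=f(u\mid X_i)\,du .
\label{eq:unbiased}
\end{equation}
Let $\nu_i$ be the point mass at $U_i$ if an event occurs before $L$, and the uniform law on $[1/2,1)$ otherwise. \emph{Complete history weighting} (CHW) uses
\[
N_i=\frac{I(C_i\ge T_{0i}\wedge L)}{S_C(T_{0i}\wedge L\mid X_i)}\,\nu_i,\qquad R_i(u)=N_i\{(u,1)\}.
\]
\emph{Resolved comparison weighting} (RCW) changes $R_i$ on tier $0$ to $R_i\{u_0(t)\}=I(T_{0i}>t,C_i\ge t)/S_C(t\mid X_i)$. \emph{Conditional tie weighting} (CTW) also changes tiers $q=1,\ldots,Q$. Let $\omega_i^{(q)}$ be the probability, given the record through $L$, that no component of higher priority than $q$ occurs before $L$. CTW sets
\[
R_i\{u_q(t)\}=\omega_i^{(q)}\,\frac{I(T_{qi}\wedge T_{0i}>t,\ C_i\ge t)}{S_C(t\mid X_i)} .
\]
On tier $q$, it lets $N_i$ have mass $\omega_i^{(q)}/S_C(T_{qi}\mid X_i)$ at $u_q(T_{qi})$ if that event is observed before $L$, and no mass otherwise.

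For any of the schemes, the weighted win and the total weight of a pair are
\[
G_{ij}=I(A_i=a,A_j=b)\int_{[0,\tau)}R_i\,dN_j,\qquad
W_{ij}=G_{ij}+I(A_i=a,A_j=b)\int_{[0,\tau)}R_j\,dN_i .
\]
By \eqref{eq:unbiased}, $E\{\kappa(Z_{ij})G_{ij}\}=\int\kappa g$ and $E\{\kappa(Z_{ij})W_{ij}\}=\int\kappa w$ for bounded $\kappa$. Hats indicate that $S_C$ and $\omega^{(q)}$ have been fitted on the first fold.

\subsection{Selection of frequencies}

The tuning sequences do not involve the smoothness:
\[
r=\exp\{(\log n)^{1/2}\},\qquad \lambda=r^{3d}/n,\qquad M=\lceil n^{1/(2d)}\rceil,\qquad \overline M=\exp(\log^2n).
\]
Let $\mathcal D_n$ consist of the dyadic intervals in $[0,1)$ of length at least $1/n$, including $[0,1)$. On the second fold, compute
\[
\wh\Omega(k)=\UU\Big[I(A_i=A_j\in\{a,b\})\sum_{J\in\mathcal D_n}\wh N_i(J)\wh N_j(J)\cos(2\pi k^\top Z_{ij})\Big].
\]
This is a periodogram of the covariate differences that gives extra weight to pairs with nearby scores. It detects the frequencies at which $g$ or $w$ is large. The ratio $g/w$ also involves sums of these frequencies, which we generate by convolution on $\mathbb Z^d$:
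\[
F(k)=(\log n)\,\wh\Omega(k)\,I\{r<|k|\le\overline M,\ \wh\Omega(k)>\lambda\},\qquad
\Theta=\sum_{l=0}^{\lfloor\log n\rfloor}F^{*l},
\]
where $F^{*0}$ is the unit mass at zero. The selected set is
\[
\cK=\{k:|k|\le M\}\cup\{k:\Theta(k')>\lambda\text{ for some }k'\text{ with }|k'-k|\le r^2\}.
\]

\subsection{The estimating equation}

Fix smooth functions $\psi,\chi:\TT\to[0,1]$. The window $\psi$ equals one on $\cZ$ and has compact support in $\cZ_0$. The function $\chi$ vanishes on the support of $\psi$ and equals one outside a compact subset of $(-1/4,1/4)^d$. We require their Fourier coefficients to be $O\{\exp(-t|k|^{1/2})\}$ for some $t>0$. Indicators mollified in each coordinate with a rescaled copy of $\exp\{-1/(1-y^2)\}I(|y|<1)$ have this property.

On the third fold, let $\wh m=\sum_{k\in\cK}\wh\theta_ke_k$ solve
\begin{equation}
\UU\big[e_{-k}(Z_{ij})\{\psi(Z_{ij})\wh G_{ij}-\wh m(Z_{ij})\wh W_{ij}\}\big]=\int_\TT\chi\,\wh m\,e_{-k},\qquad k\in\cK .
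\label{eq:ee}
\end{equation}
This is weighted least squares with trigonometric predictors. The right side holds the fit near zero where there are few or no pairs. Since $\cK=-\cK$, a unique solution is real. We set $\wh m=1/2$ if the system is singular and clip $\wh m$ to $[-1,2]$. Finally, we rotate the roles of the folds cyclically and average the three fits, again writing $\wh m$ for the result.

\section{Asymptotic theory and minimax implications}
\label{sec:theory}

The integers $d$ and $Q$ are fixed, $B\ge2$ is a constant, and the conditions apply to $c\in\{a,b\}$.

\begin{condition}[Sampling and censoring]
Individuals are independent and identically distributed, and their finite event times are continuous given $X$. Censoring is independent of the event history given $X$, and $S_C(L\mid X)\ge1/B$.
\end{condition}

\begin{condition}[Bounded densities]
For $v\in\cV$, we have $1/B\le p_c(v)\le B$, $f(u\mid c,v)\le B$, and $S(\tau\mid c,v)\le1-1/B$.
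\end{condition}

\begin{condition}[Some smoothness]
For some $\alpha\in(0,1]$ and all $v,v'\in\cV$,
\[
|p_c(v)-p_c(v')|+\int_0^1|f(u\mid c,v)-f(u\mid c,v')|\,du\le B|v-v'|^\alpha .
\]
\end{condition}

\begin{condition}[Fitted weights]
When fitted on $n$ records, $\wh R$ and $\wh N$ are nonnegative, and $\|\wh R-R\|_\infty+\|\wh N-N\|_{\rm TV}=O_p(n^{-1/2})$ uniformly over the record at which they are evaluated. Holding the fit fixed, define $\wt S$ and $\wt f$ by putting $\wh R$ and $\wh N$ in \eqref{eq:unbiased}. Then $\wt f$ is bounded by a constant with probability tending to one, and
\[
(\wt S-S,\ \wt f-f)=\frac1n\sum_{i=1}^n\mathcal I(\cO_i)+o_p(n^{-1/2})\quad\text{in }L^2([0,1)\times\{a,b\}\times\cV),
\]
where $E\mathcal I(\cO)=0$ and $E\|\mathcal I(\cO)\|^2<\infty$.
\end{condition}

The bound on $f$ holds if each component time has a bounded conditional density on $[0,L]$. The last requirement of C.2 is automatic when $\tau=1$. Condition C.4 holds for known weights, with $\mathcal I=0$. It also holds for CHW and RCW under the Cox censoring assumptions of Fang et al.\ (2026), and for CTW if, in addition, the joint model is correct and sufficiently regular (Appendix \ref{app:weights}).

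The first result is structural. Throughout, $\theta_k=(\psi m)[k]$.

\begin{theorem}
\label{thm:sparse}
Under C.2--C.3 and model \eqref{eq:model}, $\sum_k|\theta_k|^\rho\le C$ for every $\rho>d/(2d+\alpha)$, where $C$ depends only on $(d,\alpha,B,\psi,\rho)$. In particular, this holds for some $\rho<1/2$.
\end{theorem}

The value $1/2$ is the one that matters. The selection step finds all coefficients larger than about $1/n$, so the omitted ones sum to at most about $n^{-(1-\rho)}$. This is $o(n^{-1/2})$ when $\rho<1/2$. Meanwhile, fitting $|\cK|=o(n)$ coefficients to $n^2$ pairs adds a variance of order $|\cK|/n^2=o(1/n)$.

To describe the limit, define for $Y\in\{G,W\}$ and a record $o$ with covariates $(A,V)$,
\begin{align*}
\varphi_z^Y(o)={}&I(A=a)\,p_b(V-z)\,E\{Y_{12}\mid\cO_1=o,\ X_2=(b,V-z)\}\\
&+I(A=b)\,p_a(V+z)\,E\{Y_{12}\mid\cO_2=o,\ X_1=(a,V+z)\}.
\end{align*}
This compares $o$ with the population of partners at difference exactly $z$. The quantities in \eqref{eq:gw} are bilinear in $(S,f)$. Let $\dot g_z(o)$ and $\dot w_z(o)$ be their derivatives in the direction $\mathcal I(o)$, and set
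\[
\varphi_z=\frac{\varphi_z^G-m(z)\varphi_z^W+\dot g_z-m(z)\dot w_z}{w(z)},\qquad
\mathbb G_n(z)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_z(\cO_i).
\]

\begin{theorem}
\label{thm:main}
Assume C.1--C.4, for any $d\ge1$, any $\alpha\in(0,1]$, either value of $\tau$, and any of CHW, RCW and CTW. Then $\mathbb G_n$ converges weakly in $\ell^\infty(\cZ)$ to a continuous centered Gaussian process $\mathbb G$ with covariance $E(\varphi_z\varphi_{z'})$, and the following hold.
\begin{enumerate}
\item[(a)] Under model \eqref{eq:model},
\begin{equation}
\sup_{z\in\cZ}\big|\sqrt n\{\wh m(z)-m(z)\}-\mathbb G_n(z)\big|\overset{p}{\longrightarrow}0 .
\label{eq:main}
\end{equation}
If the weights are known, then also $E\sup_{z\in\cZ}|\wh m(z)-m(z)|\le Cn^{-1/2}$, where $C$ depends only on $(d,Q,\alpha,B,\psi,\chi)$.
\item[(b)] Whether or not \eqref{eq:model} holds, $\sqrt n(\wh m-m)-\mathbb G_n$ tends to zero in probability in $L^2(\cZ)$.
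\end{enumerate}
\end{theorem}

Inference does not require an estimate of $\varphi_z$. We use a version of the batching idea; see, for example, Ibragimov and M\"uller (2010). Split the sample into a fixed number $K\ge2$ of equal batches. Compute $\wh m_1,\ldots,\wh m_K$ separately and let $\overline m$ be their average. For an orthogonal matrix $(o_{lj})$ whose first row is constant, put
\[
\wh c=K^{-1/2}\max_{2\le l\le K}\ \sup_{z\in\cZ}\Big|\sum_{j=1}^Ko_{lj}\wh m_j(z)\Big| .
\]

\begin{corollary}
\label{cor:band}
Assume C.1--C.4 and model \eqref{eq:model}, and suppose that $\mathbb G$ is not identically zero. Then $\overline m$ satisfies \eqref{eq:main}, $\wh c=O_p(n^{-1/2})$, and
\[
P\{|\overline m(z)-m(z)|\le\wh c\text{ for all }z\in\cZ\}\longrightarrow1-1/K .
\]
\end{corollary}

Thus $K=20$ gives a $95\%$ band. A proposed link and linear predictor can be rejected when no choice of coefficients keeps the model inside the band.

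The last theorem shows what is needed for this rate. Consider an uncensored trial with $\tau=1$ and $(a,b)=(1,0)$, in which $A$ is Bernoulli$(1/2)$ and $V$ is independent and uniform on $\cV$. Take $0\in\cZ$, and let $B$ exceed a constant depending on $d$. Let $\mathcal P_\alpha$ be the class of such laws satisfying C.1--C.3. Let $\mathcal M_0$ be the class satisfying C.1--C.2 and \eqref{eq:model}, and put $\mathcal M_\alpha=\mathcal M_0\cap\mathcal P_\alpha$. The risk of an estimator over a class is its largest expected absolute error for $m(0)$.

\begin{theorem}
\label{thm:lower}
There is a constant $C$, not depending on $n$, such that:
\begin{enumerate}
\item[(a)] every estimator has risk at least $C^{-1}n^{-1/2}$ over $\mathcal M_\alpha$;
\item[(b)] every estimator has risk at least $C^{-1}$ over $\mathcal M_0$;
\item[(c)] every estimator has risk at least $C^{-1}n^{-4\alpha/(4\alpha+d)}$ over $\mathcal P_\alpha$;
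\item[(d)] every estimator $t_0+\sum_{i\ne j}t_{ij}H_{ij}$, with coefficients depending only on $X_1,\ldots,X_n$, has risk at least $C^{-1}n^{-4\alpha/d}$ over $\mathcal M_\alpha$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:main}(a) and part (a), the minimax rate over $\mathcal M_\alpha$ is exactly $n^{-1/2}$ for every $\alpha>0$ and every $d$. By (b), uniform consistency is impossible without some smoothness. By (c), the difference assumption cannot be dropped when $\alpha<d/4$. This is the familiar obstruction for quadratic functionals (Birg\'e and Massart, 1995; Robins et al., 2009). By (d), matching, kernel and fixed-basis least squares estimators whose tuning depends only on the covariates miss the optimal rate when $\alpha<d/8$. All proofs are in the Appendix.

\section{Discussion}

Under C.1--C.4, the parametric rate in pairwise regression is already secured by the assumption that covariates act through their difference. A link and a linear predictor provide a short summary and may reduce the variance, but they do not improve the rate. The treatment comparison at equal covariates can therefore be estimated without them. Theorem \ref{thm:main} does not require $A$ to be independent of $V$. The same results show that the difference assumption is a strong one, and it deserves as much scrutiny as the choice of link.

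The results are asymptotic, and we report no simulations. The constants grow with $d$, and the tuning sequences were chosen for the proof and would need calibration at realistic sample sizes. The search over frequencies takes quasi-polynomial time. If a lower bound $\alpha_0$ on $\alpha$ is known, the proof allows $\overline M=n^{2/\alpha_0}$, which makes the time polynomial for fixed $d$ and $\alpha_0$. The censoring model, and for CTW the joint model, must be correct. We do not claim that the limiting variance is the smallest possible under \eqref{eq:model}.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Davydov, Y. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

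de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. \emph{Ann. Probab.} 23, 806--816.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.

Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.

Fang, X., Cao, Z., Mao, L. and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.

Fang, X. and Li, F. (2026). Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507.

Frees, E. W. (1994). Estimating densities of functions of observations. \emph{J. Amer. Statist. Assoc.} 89, 517--525.

Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.

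Gin\'e, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. \emph{Ann. Statist.} 35, 1105--1145.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.

Huang, Z., Shao, L., Guo, Y., Lu, Y., Tu, X. M., Feng, C. and Lin, T. (2026). Win-ratio regression for prioritized composite outcomes in observational studies: doubly robust and efficient estimation with future-score correction. arXiv:2608.10728.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

Li, Z. and Wang, X. (2026). Flexible estimation of covariate-specific win ratio for prioritized time-to-event outcomes. arXiv:2610.34567.

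Mao, L. and Wang, T. (2021). A class of proportional win-fractions regression models for composite outcomes. \emph{Biometrics} 77, 1265--1275.

McCarthy, C. A. (1967). $c_p$. \emph{Israel J. Math.} 5, 249--271.

Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika} 103, 742--745.

Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{Eur. Heart J.} 33, 176--182.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Rochberg, R. (1987). Toeplitz and Hankel operators on the Paley--Wiener space. \emph{Integral Equations Operator Theory} 10, 187--235.

Sun, Q. (2007). Wiener's lemma for infinite matrices. \emph{Trans. Amer. Math. Soc.} 359, 3099--3123.

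Thas, O., De Neve, J., Clement, L. and Ottoy, J.-P. (2012). Probabilistic index models. \emph{J. R. Stat. Soc. B} 74, 623--671.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Overview of the appendix}

Section \ref{app:weights} verifies the properties of the weights. Section \ref{app:fourier} proves Theorem \ref{thm:sparse} and controls the population design matrix. Section \ref{app:select} shows that the selected set is small and contains every large coefficient. Section \ref{app:clt} combines these results to prove Theorem \ref{thm:main} and Corollary \ref{cor:band}. Section \ref{app:lower} constructs examples and proves Theorem \ref{thm:lower}.

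The letter $C$ denotes a constant depending only on $(d,Q,\alpha,B,\psi,\chi,\rho)$ and the bound on $\wt f$ in C.4. The symbol $\ell_n$ denotes a number bounded by $C(\log n)^C$. Both may change between occurrences, and $n$ is taken large. For every $t>0$, we have $\ell_nr^{-t}\to0$ and $r^Cn^{-t}\to0$. We put $\gamma=\alpha/2$ and
\[
\|\phi\|_{(\gamma)}=\sum_k(1+|k|)^\gamma|\phi[k]|,\qquad \|\phi\|_{(0)}=\sum_k|\phi[k]| .
\]
Both norms are submultiplicative.

\section{Properties of the three weighting schemes}
\label{app:weights}

Given the event history and $X_i$, each factor $I(C_i\ge t)/S_C(t\mid X_i)$ has mean one. This proves \eqref{eq:unbiased} for CHW and RCW. For CTW, the factors multiplying $\omega_i^{(q)}$ are functions of the record through $L$. Inside the expectation, $\omega_i^{(q)}$ may therefore be replaced by the indicator that no higher-priority event occurs before $L$. Removing the censoring factor then leaves $I\{U_i>u_q(t)\}$ for $R_i$, and the restriction of $\nu_i$ to tier $q$ for $N_i$. By C.1, $R_i$ and the total mass of $N_i$ are bounded by $C$.

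Condition C.7 of Fang et al.\ (2026) requires $\log\wh S_C-\log S_C$ to be uniformly $O_p(n^{-1/2})$ and uniformly asymptotically linear, with an envelope for the influence function having more than two moments. They verify it for a correctly specified Cox model with bounded covariates and the Breslow estimator, under standard regularity conditions. Put $\varrho(u,x)=S_C(t\mid x)/\wh S_C(t\mid x)$, where $u=u_0(t)$ on tier $0$ and $t=L$ elsewhere. For CHW and RCW, $\wh N=\varrho N$ and $\wt f=\varrho f$. For RCW, $\wh R=\varrho R$ and $\wt S=\varrho S$. For CHW, $\wh R(u)=\wh N\{(u,1)\}$ and $\wt S(u\mid x)=\int_u^1\wt f(\cdot\mid x)$. Expanding the exponential in $\varrho$ gives C.4.

For CTW, suppose in addition that the joint model is parametric and correct, with an asymptotically linear estimator. Suppose also that the tie probabilities have uniformly bounded first and second parameter derivatives, and that the nonfatal times have bounded conditional densities on $[0,L]$. A Taylor expansion of $\wh\omega^{(q)}$ then gives C.4.

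\section{Fourier structure of the regression function}
\label{app:fourier}

\subsection{Fourier tails}

Put $\ff_c(u,v)=p_c(v)f(u\mid c,v)$ and $\Sf_c(u,v)=p_c(v)S(u\mid c,v)$. For a function $\phi(u,v)$, the coefficient $\phi[k]\in L^2[0,1)$ is taken in $v$. Each $\phi\in\{\ff_c,\Sf_c\}$ is bounded. A shift of $v$ by $y$ changes it by at most $C|y|^\alpha$ in $L^1$, by C.3 and because the boundary layer of $\cV$ has volume at most $C|y|$. Parseval's identity gives
\[
\sum_k|e_k(y)-1|^2\|\phi[k]\|^2\le C|y|^\alpha .
\]
When $|k|>t$, the average of $|e_k(y)-1|^2$ over $y\in[-1/t,1/t]^d$ is at least one. Hence
\begin{equation}
\sum_{|k|>t}\|\phi[k]\|^2\le Ct^{-\alpha},\qquad t\ge1 .
\label{eq:tail}
\end{equation}
Define $\sigma_k^2=\sum_{c\in\{a,b\}}(\|\ff_c[k]\|^2+\|\Sf_c[k]\|^2)$. From \eqref{eq:gw},
\begin{equation}
g[k]=\int_0^\tau\Sf_a[k]\,\overline{\ff_b[k]}\,du,\qquad
w[k]=g[k]+\int_0^\tau\ff_a[k]\,\overline{\Sf_b[k]}\,du .
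\label{eq:coef}
\end{equation}
Summing \eqref{eq:tail} over dyadic values of $t$ therefore gives
\begin{equation}
\sum_k(1+|k|)^\gamma\sigma_k^2\le C,\qquad \|g\|_{(\gamma)}+\|w\|_{(\gamma)}\le C .
\label{eq:sigma}
\end{equation}

\subsection{Proof of Theorem \ref{thm:sparse}}

We may assume $\rho\le1$. Write $s_j$ for singular values and $\|\mathsf X\|_\rho^\rho=\sum_js_j(\mathsf X)^\rho$. We use the standard inequality $s_{i+j-1}(\mathsf X\mathsf Y)\le s_i(\mathsf X)s_j(\mathsf Y)$. We also use $\|\mathsf X+\mathsf Y\|_\rho^\rho\le\|\mathsf X\|_\rho^\rho+\|\mathsf Y\|_\rho^\rho$, valid for $0<\rho\le1$ (McCarthy, 1967).

For $l\ge0$, let $\mathsf B_{cl}:L^2(\TT)\to L^2[0,1)$ have kernel $I(v\in\cV)S(\tau\mid c,v)^lf(u\mid c,v)$, with $0^0=1$. Put $\epsilon_l=(l+1)(1-1/B)^l$. This kernel is bounded by $C\epsilon_l$, and a shift by $y$ changes it by at most $C\epsilon_l|y|^\alpha$ in $L^1$. It therefore satisfies \eqref{eq:tail} with constant $C\epsilon_l^2$. Restricting to frequencies $|k|\le t$ gives an operator of rank at most $(2t+1)^d$. Hence
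\[
\sum_{i>j}s_i(\mathsf B_{cl})^2\le C\epsilon_l^2j^{-\alpha/d},\qquad\text{and so}\qquad
s_j(\mathsf B_{cl})\le C\epsilon_l\,j^{-1/2-\alpha/(2d)} .
\]
Let $\mathsf J$ be the operator on $L^2[0,1)$ with kernel $I(u'<u\wedge\tau)$. It is the Volterra operator, whose singular values are $2/\{(2j-1)\pi\}$, composed with a projection. It follows that
\[
s_j(\mathsf B_{al}^*\mathsf J\mathsf B_{bl})\le C\epsilon_l^2\,j^{-2-\alpha/d}.
\]
Since $\rho(2+\alpha/d)>1$, the operator $\mathsf T=\sum_{l\ge0}\mathsf B_{al}^*\mathsf J\mathsf B_{bl}$ has $\|\mathsf T\|_\rho^\rho\le C$. Summing the geometric series shows that its kernel on $\cV\times\cV$ is the left side of \eqref{eq:model}.

For each $z\in\cZ_0$, the set $\cV\cap(\cV+z)$ has nonempty interior. After a finite smooth partition of unity, we may thus assume that there is a smooth $\phi\ge0$, not identically zero, with
\[
\operatorname{supp}\phi\subset\cV,\qquad \operatorname{supp}\phi-\operatorname{supp}\psi\subset\cV .
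\]
Let $\mathsf H$ be convolution with $\psi m$ on $L^2(\TT)$. Its singular values are the $|\theta_k|$. By \eqref{eq:model}, the kernel of $\phi\mathsf H$ is the kernel of $\mathsf T$ multiplied by
\[
\phi(v)\psi(v-v')=\sum_{k,k'}c_{kk'}e_k(v)e_{k'}(v') .
\]
This multiplier is smooth, so $\sum|c_{kk'}|^\rho<\infty$. Multiplication by $e_k$ is unitary, and hence $\|\phi\mathsf H\|_\rho^\rho\le C$. The same bound holds for every translate of $\phi$, because $\mathsf H$ commutes with translations. Finitely many translates sum to a function $\Phi$ that is bounded away from zero on $\TT$. Therefore $\sum_k|\theta_k|^\rho=\|\Phi^{-1}\Phi\mathsf H\|_\rho^\rho\le C$. \qed

\subsection{The population design matrix}

Put $h=w+\chi$. By C.2, $w(z)\ge B^{-3}\operatorname{vol}\{\cV\cap(\cV+z)\}$. Thus $1/C\le h\le C$ on $\TT$, and $\|h\|_{(\gamma)}\le C$. For a matrix indexed by a subset of $\mathbb Z^d$, define $\|\Xi\|_{(\gamma)}=\sum_j(1+|j|)^\gamma\sup_{k-k'=j}|\Xi_{kk'}|$, and similarly $\|\Xi\|_{(0)}$. The next lemma is a form of Wiener's lemma. We include the standard squaring argument (see Sun, 2007) because we need uniform constants.

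\begin{lemma}
\label{lem:inverse}
Under C.2--C.3, for every $\cK\subseteq\mathbb Z^d$, the matrix $\Gamma=(h[k-k'])_{k,k'\in\cK}$ is invertible and $\|\Gamma^{-1}\|_{(\gamma)}\le C$. Moreover, $\|\psi m\|_{(\gamma)}\le C$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ is Hermitian with spectrum in $[1/C_1,C_1]$, for a constant $C_1>1$. Thus $\Xi=\mathrm{Id}-\Gamma/C_1$ has operator norm at most $\epsilon=1-C_1^{-2}$. For any matrix $\Lambda$ and $t\ge1$,
\[
\|\Lambda^2\|_{(\gamma)}\le2\|\Lambda\|_{(\gamma)}\|\Lambda\|_{(0)},\qquad
\|\Lambda\|_{(0)}\le(2t+1)^d\|\Lambda\|_{\rm op}+t^{-\gamma}\|\Lambda\|_{(\gamma)} .
\]
Take $t^{d+\gamma}=\|\Lambda\|_{(\gamma)}/\|\Lambda\|_{\rm op}\ge1$ and put $\vartheta=\gamma/(d+\gamma)$. Then $\|\Lambda^2\|_{(\gamma)}\le C\|\Lambda\|_{(\gamma)}^{2-\vartheta}\|\Lambda\|_{\rm op}^\vartheta$. The numbers $y_l=\epsilon^{-2^l}\|\Xi^{2^l}\|_{(\gamma)}$ therefore satisfy $y_{l+1}\le Cy_l^{2-\vartheta}$, so $y_l\le\exp\{C(2-\vartheta)^l\}$. Hence $\|\Xi^{2^l}\|_{(\gamma)}\le1/2$ for some $l\le C$, and the Neumann series for $\Gamma^{-1}$ has norm at most $C$.

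Taking $\cK=\mathbb Z^d$ gives $\|1/h\|_{(\gamma)}\le C$. The last claim follows from $\psi m=\psi g/h$.
\end{proof}

\section{Concentration and selection of frequencies}
\label{app:select}

Define $\wt\ff_c$, $\wt\Sf_c$, $\wt g$ and $\wt w$ by substituting $(\wt S,\wt f)$ for $(S,f)$, and put
\[
\delta_k^2=\sum_{c\in\{a,b\}}\big(\|(\wt\ff_c-\ff_c)[k]\|^2+\|(\wt\Sf_c-\Sf_c)[k]\|^2\big).
\]
We condition on the first fold. We restrict to the event that $\wt f\le C$, that $\sum_k\delta_k^2\le n^{-1}\log n$, and that the uniform differences in C.4 are at most $n^{-1/2}\log n$. Its probability tends to one, and equals one for known weights. On this event, $\wh G$ and $\wh W$ are bounded by $C$, and \eqref{eq:coef} gives
\begin{equation}
|(\wt g-g)[k]|+|(\wt w-w)[k]|\le C\delta_k(\sigma_k+\delta_k),\qquad
\|\wt g-g\|_{(0)}+\|\wt w-w\|_{(0)}\le\ell_nn^{-1/2}.
\label{eq:fit}
\end{equation}

The Hoeffding decomposition writes a centered pair average as a linear part plus a degenerate part. We use the following consequence of Theorem 3.3 of Gin\'e et al.\ (2000) and decoupling (de la Pe\~na and Montgomery-Smith, 1995). Suppose that a kernel is bounded by $K_1$ and that its conditional second moment given either record is at most $K_2^2$. Then, for $t\ge1$, with probability at least $1-Ce^{-t}$,
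\begin{equation}
|\text{degenerate part}|\le Ct^2(K_2/n+K_1/n^2).
\label{eq:glz}
\end{equation}
We always take $t=\log^3n$, here and in the inequalities of Bernstein and Hoeffding. Any $\exp(C\log^{5/2}n)$ of the resulting bounds then hold simultaneously with probability at least $1-C/n$.

\begin{lemma}
\label{lem:conc}
Let $\kappa=\sum_k\kappa_ke_{-k}$ be nonrandom, with $\sup_k|\kappa_k|\le C$ and $\sum_k|\kappa_k|\le Cs$, where $1\le s\le n$. For $Y\in\{\wh G,\wh W\}$, with probability at least $1-C\exp(-\log^3n)$,
\[
\big|(\UU-E)[\kappa(Z)Y]\big|\le\ell_nn^{-1/2}\Big(\sum_k|\kappa_k|^2\sigma_k^2\Big)^{1/2}+\ell_n\frac{\sqrt s}{n},
\]
and the degenerate part is bounded by the last term. Also, $\UU[e_{-k}(Z)Y]$ has variance at most $C\{(\sigma_k+\delta_k)^2/n+1/n^2\}$.
\end{lemma}

\begin{proof}
It suffices to treat $\wh G$, since $\wh W-\wh G$ has the same form with the individuals exchanged. The conditional means of $\kappa(Z_{12})\wh G_{12}$ given $\cO_1$ and given $\cO_2$ are
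\[
I(A_1=a)\int_0^\tau\wh R_1\sum_k\kappa_ke_{-k}(V_1)\overline{\wt\ff_b[k]}\,du,\qquad
I(A_2=b)\int_{[0,\tau)}\sum_k\kappa_ke_k(V_2)\wt\Sf_a[k]\,d\wh N_2 .
\]
Apply the Cauchy--Schwarz inequality in $u$, and use the bounds on $\wh R$, $\wh N$, $\wt f$ and $p_c$. Each second moment is then at most $C$ times the integral of the squared sum with respect to $du\,dv$. By Parseval's identity, this is at most $C\sum_k|\kappa_k|^2(\sigma_k+\delta_k)^2$. The variance bound follows.

The kernel is bounded by $Cs$. Its conditional second moments are at most $C\int|\kappa|^2\le Cs$, so its conditional means are bounded by $C\sqrt s$. Apply Bernstein's inequality to the linear part and \eqref{eq:glz} to the degenerate part. The contribution of the $\delta_k$ is absorbed in $\ell_n\sqrt s/n$.
\end{proof}

\begin{lemma}
\label{lem:select}
Under C.1--C.4, with conditional probability at least $1-C/n$,
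\[
|\cK|\le Cn/r^d,\qquad \max_{k\in\cK}|k|\le\overline M^2,\qquad \sup_{k\notin\cK}|\theta_k|\le Cr^{5d}/n .
\]
Model \eqref{eq:model} is not required.
\end{lemma}

\begin{proof}
\emph{Size of the selected set.} Let $\Omega(k)=\sum_{c\in\{a,b\}}\sum_{J\in\mathcal D_n}|\int_J\ff_c[k]\,du|^2$. Define $\wt\Omega$ likewise with $\wt\ff_c$, so that $E\wh\Omega(k)=\wt\Omega(k)$. The Cauchy--Schwarz inequality on each $J$ gives
\[
\wt\Omega(k)\le2(\sigma_k+\delta_k)^2,\qquad \Omega(k)\le2\wt\Omega(k)+4\delta_k^2 .
\]
Since $\sum_J\wh N_i(J)^2\le C\log n$, the kernel of $\wh\Omega(k)$ is bounded by $C\log n$, and its conditional means are bounded by $C\{\wt\Omega(k)\log n\}^{1/2}$. Hoeffding's inequality and \eqref{eq:glz} give, simultaneously for $|k|\le\overline M$,
\[
|\wh\Omega(k)-\wt\Omega(k)|\le\ell_n\big[\{\wt\Omega(k)/n\}^{1/2}+1/n\big]\le\wt\Omega(k)/2+\lambda/2 .
\]
Put $F_0=F/\log n$. It follows that $F_0\le3\wt\Omega$ everywhere, and that $\wt\Omega(k)\le2F_0(k)+3\lambda$ for $r<|k|\le\overline M$. By \eqref{eq:sigma}, $\sum_kF_0(k)\le Cr^{-\gamma}$, so $\sum_k\Theta(k)\le2$. Hence
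\[
|\cK|\le(2M+1)^d+2(2r^2+1)^d/\lambda\le Cn/r^d .
\]
The bound on $|k|$ is immediate from the definition of $\Theta$.

\emph{Coefficients of $g$ and $w$.} Let $J^-$ and $J^+$ be the left and right halves of a dyadic interval $J$. Then $I(u'<u\wedge\tau)=\sum_JI(u\in J^+,u'\in J^-)$, where the sum is over all dyadic $J$ with $J^-\subseteq[0,\tau)$. Consequently
\[
g[k]=\sum_J\int_{J^+}\ff_a[k]\,du\ \overline{\int_{J^-}\ff_b[k]\,du},
\]
and $w[k]-g[k]$ has the same form with the halves exchanged. Intervals shorter than $2/n$ contribute at most $C\sum|J|^2\le C/n$. Thus $|g[k]|+|w[k]|\le C\{\Omega(k)+1/n\}$. For $|k|>\overline M$ we use \eqref{eq:sigma} and $\overline M^{-\gamma}\le\lambda$ instead. Altogether, for a constant $C_2$,
\begin{equation}
|g[k]|+|w[k]|\le C_2\{F_0(k)+\lambda\},\qquad |k|>r .
\label{eq:env}
\end{equation}

\emph{Coefficients of the ratio.} For a function on $\TT$, let the superscript $\mathrm{lo}$ denote its part with frequencies $|k|\le r$, and $\mathrm{hi}$ the remainder. Choose $\epsilon=Cr^{-\gamma}$ to bound $\|g^{\rm hi}\|_{(0)}$, $\|w^{\rm hi}\|_{(0)}$ and $C_2\sum_kF_0(k)$. If $\Pi$ is a product of $l$ factors, each equal to $g^{\rm hi}$ or $w^{\rm hi}$, then \eqref{eq:env} and induction on $l$ give
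\begin{equation}
|\Pi[k]|\le C_2^lF_0^{*l}(k)+C_2\lambda\,l\epsilon^{l-1}.
\label{eq:prod}
\end{equation}
The functions $\psi^{\rm hi}$ and $\chi^{\rm hi}$ are uniformly $O(1/n)$, and $1/C_3\le h^{\rm lo}\le C_3$ for a constant $C_3$. The trigonometric polynomial
\[
\Upsilon=C_3^{-1}\sum_{0\le j\le\log^2n}(1-h^{\rm lo}/C_3)^j
\]
has degree at most $r\log^2n$, is bounded by $C_3$, and is within $C/n$ of $1/h^{\rm lo}$. Expanding $1/(h^{\rm lo}+w^{\rm hi})$ gives, uniformly on $\TT$,
\[
\psi m=\frac{\psi g}{h}=\psi^{\rm lo}(g^{\rm lo}+g^{\rm hi})\sum_{0\le l<\lfloor\log n\rfloor}(-w^{\rm hi})^l\Upsilon^{l+1}+O(1/n).
\]
For each $l\le\log n$, at most two terms here contain exactly $l$ high-frequency factors. In each such term, the remaining factors form a trigonometric polynomial of degree at most $r^2$. Its supremum norm, and hence each of its coefficients, is at most $C^{l+1}$. For large $n$, we have $(CC_2)^lF_0^{*l}\le F^{*l}$ and $\sum_lC^ll\epsilon^{l-1}\le2C$. By \eqref{eq:prod},
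\[
|\theta_k|\le C\sum_{|k'-k|\le r^2}\{\Theta(k')+\lambda\}+C/n .
\]
For $k\notin\cK$, the right side is at most $Cr^{2d}\lambda=Cr^{5d}/n$.
\end{proof}

\section{Asymptotic normality and confidence bands}
\label{app:clt}

\subsection{Proof of Theorem \ref{thm:main}}

Consider one rotation of the folds, before clipping. Condition on the first two folds, restrict to the events of Section \ref{app:select}, and write $s=|\cK|$. Note that $\ell_n\sqrt s/n=o(n^{-1/2})$.

Put $\wh h[k]=\UU[e_{-k}\wh W]+\chi[k]$ and $\wh\Gamma=(\wh h[k-k'])_{k,k'\in\cK}$, where functions inside $\UU$ are evaluated at $Z_{ij}$. The Fourier series of $\psi m$ converges absolutely and $\chi\psi=0$. Equation \eqref{eq:ee} is therefore equivalent to $\wh\Gamma(\wh\theta-\theta_\cK)=\xi+\zeta$, where, for $k\in\cK$,
\[
\xi_k=\UU[e_{-k}(\psi\wh G-\psi m\wh W)],\qquad \zeta_k=\sum_{k'\notin\cK}\wh h[k-k']\theta_{k'} .
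\]
With $e(z)=(e_k(z))_{k\in\cK}$ and $m^\perp=\sum_{k\notin\cK}\theta_ke_k$, we have, for $z\in\cZ$,
\begin{equation}
\wh m(z)-m(z)=e(z)^\top\wh\Gamma^{-1}\xi+\Delta(z),\qquad \Delta(z)=e(z)^\top\wh\Gamma^{-1}\zeta-m^\perp(z).
\label{eq:split}
\end{equation}

\paragraph{Step 1: the empirical design matrix.}
Lemma \ref{lem:conc} gives, for all $k\in\cK-\cK$,
\[
|\wh h[k]-h[k]|\le\ell_n(\sigma_kn^{-1/2}+1/n)+|(\wt w-w)[k]| .
\]
By \eqref{eq:sigma} and \eqref{eq:fit}, the absolute row and column sums of $\wh\Gamma-\Gamma$ are at most $\ell_n\sqrt{s/n}=o(1)$. By Lemma \ref{lem:inverse}, $\wh\Gamma$ is invertible, and its inverse has norm at most $C$ on both $\ell^1$ and $\ell^2$.

\paragraph{Step 2: the approximation error.}
The variance bound in Lemma \ref{lem:conc} gives, for every $k'\in\mathbb Z^d$,
\[
E\sum_{k\in\cK}|\wh h[k-k']|\le\|\wt w+\chi\|_{(0)}+C(\sqrt{s/n}+s/n)\le C .
\]
Hence $E\|\zeta\|_1\le C\|m^\perp\|_{(0)}$. Also, $\zeta_k=\UU[e_{-k}m^\perp\wh W]+(\chi m^\perp)[k]$ has mean $\{(\wt w+\chi)m^\perp\}[k]$ and variance at most $C\|m^\perp\|_2^2/n$. Hence $E\|\zeta\|_2^2\le C\|m^\perp\|_2^2$. With expectations restricted to the event of Step 1, it follows that
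\[
E\|\Delta\|_\infty\le C\|m^\perp\|_{(0)},\qquad E\|\Delta\|_2^2\le C\|m^\perp\|_2^2 .
\]
Every omitted frequency has $|k|>M$. Lemmas \ref{lem:inverse} and \ref{lem:select} therefore give, without any model,
\begin{equation}
\|m^\perp\|_{(0)}\le CM^{-\gamma},\qquad \|m^\perp\|_2^2\le Cr^{5d}n^{-1}M^{-\gamma}=o(1/n).
\label{eq:bias2}
\end{equation}
Under \eqref{eq:model}, fix $\rho<1/2$ in Theorem \ref{thm:sparse}. Then
\begin{equation}
\|m^\perp\|_{(0)}\le\sup_{k\notin\cK}|\theta_k|^{1-\rho}\sum_k|\theta_k|^\rho\le C(r^{5d}/n)^{1-\rho}=o(n^{-1/2}).
\label{eq:bias1}
\end{equation}
This is the only use of the model.

\paragraph{Step 3: replacing $\wh\Gamma$ by $\Gamma$.}
Let $\kappa_k(z)$ be the entries of the row vector $e(z)^\top\Gamma^{-1}$, extended by zero outside $\cK$, and put $\kappa_z=\sum_k\kappa_k(z)e_{-k}$. By Lemma \ref{lem:inverse}, $|\kappa_k(z)|\le C$.

In this step and in Step 5, we apply the concentration bounds on a net of $\cZ$ with mesh $\exp(-\log^{5/2}n)$. They extend to all of $\cZ$ with an additional error $O(1/n)$. Indeed, the statistics involved are trigonometric polynomials in $z$ of degree at most $\overline M^2$, with coefficient sums at most $n^C$, multiplied by $1$, $1/w(z)$ or $m(z)/w(z)$. These multipliers are H\"older of order $\gamma$ on $\cZ$.

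We have
\[
e(z)^\top\wh\Gamma^{-1}\xi=e(z)^\top\Gamma^{-1}\xi-\{e(z)^\top\Gamma^{-1}(\wh\Gamma-\Gamma)\}\wh\Gamma^{-1}\xi .
\]
Entry $k'$ of the row vector in braces is $\UU[\kappa_ze_{k'}\wh W]-\int\kappa_ze_{k'}w$. By Lemma \ref{lem:conc} and \eqref{eq:fit}, its modulus is at most $\ell_nn^{-1/2}$. Next, since $\psi g=\psi mw$, the mean of $\xi_k$ is the $k$th coefficient of $\psi(\wt g-g)-\psi m(\wt w-w)$. Applying Lemma \ref{lem:conc} to $\psi e_{-k}$ and $\psi me_{-k}$ gives
\[
\|\xi\|_2^2\le\frac{\ell_n}n\Big\{1+\frac sn+\sum_{k,k'}\big(|\psi[k-k']|^2+|\theta_{k-k'}|^2\big)\sigma_{k'}^2\Big\}\le\frac{\ell_n}n .
\]
By the Cauchy--Schwarz inequality, uniformly on $\cZ$,
\begin{equation}
e(z)^\top\wh\Gamma^{-1}\xi=\UU[\psi\kappa_z\wh G-\psi m\kappa_z\wh W]+O(\ell_n\sqrt s/n).
\label{eq:lin}
\end{equation}

\paragraph{Step 4: the equivalent kernel.}
Put $\eta_k=\min\{1,(1+|k|)^\gamma M^{-\gamma}\}$ and $\kappa_k^0(z)=e_k(z)/h(z)$. We claim that $|\kappa_k(z)-\kappa_k^0(z)|\le C\eta_k$ for all $k$. For $|k|>M/2$ this follows from boundedness. For $|k|\le M/2$, use the identity $\sum_{k\in\mathbb Z^d}\kappa_k^0(z)h[k-k']=e_{k'}(z)$, which gives
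\[
\kappa_k(z)-\kappa_k^0(z)=\sum_{j\notin\cK}\sum_{k'\in\cK}\kappa_j^0(z)\,h[j-k']\,(\Gamma^{-1})_{k'k}.
\]
Here $|j-k|\ge M/2$, so the modulus of the sum is at most $CM^{-\gamma}\|h\|_{(\gamma)}\|\Gamma^{-1}\|_{(\gamma)}$. This proves the claim.

Now let $\phi\in\{\psi,\psi m\}$, so that $\|\phi\|_{(\gamma)}\le C$. We have $\eta_{k+j}\le(1+|j|)^\gamma\eta_k$, and $h=w$ on $\cZ$. For $z\in\cZ$, the coefficient of $e_{-k}$ in $\phi\kappa_z$ is therefore
\begin{equation}
\sum_j\phi[j]\kappa_{k+j}(z)=\frac{\phi(z)}{w(z)}\,e_k(z)+O(\eta_k).
\label{eq:kernel}
\end{equation}
The moduli of these coefficients sum to at most $Cs$. By \eqref{eq:sigma}, $\sum_k\eta_k^2\sigma_k^2\le CM^{-\gamma}$.

\paragraph{Step 5: the mean and the centered part.}
The mean of the pair average in \eqref{eq:lin} is $\int\psi\kappa_z(\wt g-g)-\int\psi m\kappa_z(\wt w-w)$. By \eqref{eq:fit} and \eqref{eq:kernel}, it differs from
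\begin{equation}
\{(\wt g-g)(z)-m(z)(\wt w-w)(z)\}/w(z)
\label{eq:mean}
\end{equation}
by at most $C\sum_k\eta_k\delta_k(\sigma_k+\delta_k)\le\ell_n(n^{-1/2}M^{-\gamma/2}+1/n)=o(n^{-1/2})$.

Let $D$ be the Fej\'er kernel with $D[k]=\prod_{l=1}^d(1-|k_l|/M)_+$. Then $D\ge0$, $\int D=1$, $\|D\|_{(0)}\le s$ and $|1-D[k]|\le d\eta_k$. By \eqref{eq:kernel}, the function $\phi\kappa_z-\phi(z)D(\cdot-z)/w(z)$ has coefficients $O(\eta_k)$. By Lemma \ref{lem:conc}, the centered pair average in \eqref{eq:lin} equals
\[
w(z)^{-1}(\UU-E)\big[D(Z-z)\{\wh G-m(z)\wh W\}\big]+O\{\ell_n(n^{-1/2}M^{-\gamma/2}+\sqrt s/n)\}.
\]
The degenerate part of the leading term is $O(\ell_n\sqrt s/n)$, by the same lemma. Since $D$ is a probability density, removing the hats changes the conditional means of its kernel by at most $\ell_nn^{-1/2}$ pointwise. By Hoeffding's inequality, this changes its linear part by $O(\ell_n/n)$.

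For $Y\in\{G,W\}$, the two conditional means of $D(Z-z)Y$ sum to $\int D(y-z)\varphi_y^Y\,dy$. Let $\mathbb P$ be the empirical measure of the third fold. Up to a uniform error $o(n^{-1/2})$, the centered part is therefore
\begin{equation}
\frac1{w(z)}\int D(y-z)\,(\mathbb P-P)\{\varphi_y^G-m(z)\varphi_y^W\}\,dy .
\label{eq:centered}
\end{equation}

\paragraph{Step 6: weak convergence.}
Explicitly,
\[
\varphi_z^G=I(A=a)\int_0^\tau R(u)\ff_b(u,V-z)\,du+I(A=b)\int_{[0,\tau)}\Sf_a(u,V+z)\,N(du),
\]
and $\varphi_z^W-\varphi_z^G$ has the same form with $a,b$ exchanged and $z$ replaced by $-z$. These functions are uniformly bounded. By C.3,
\[
\sup_{|z'-z|\le\epsilon}|\varphi_{z'}^Y-\varphi_z^Y|\le C\epsilon^\alpha+C\,I(V-z\text{ or }V+z\text{ is within }\epsilon\text{ of }\partial\cV).
\]
The right side has $L^2(P)$ norm at most $C\epsilon^{\alpha/2}$. The classes $\{\varphi_z^Y:z\in\TT\}$ thus have polynomial bracketing numbers. A bounded class with a finite bracketing integral is Donsker, and the expected supremum of its empirical process is bounded in terms of that integral and its envelope (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). In particular, the empirical processes are asymptotically equicontinuous in $z$. Since $D$ concentrates at zero, \eqref{eq:centered} equals
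\[
\mathbb P\{\varphi_z^G-m(z)\varphi_z^W\}/w(z)+o_p(n^{-1/2})
\]
uniformly on $\cZ$. Here we used $P\{\varphi_z^G-m(z)\varphi_z^W\}=2\{g(z)-m(z)w(z)\}=0$.

By \eqref{eq:coef}, $g$ and $w$ are bounded bilinear maps of $(S,f)\in L^2\times L^2$ into $C(\TT)$. By C.4, \eqref{eq:mean} therefore equals the first-fold average of $\{\dot g_z-m(z)\dot w_z\}/w(z)$, up to a uniform error $o_p(n^{-1/2})$. After multiplication by $\sqrt n$, this average is tight in $C(\cZ)$ by the central limit theorem in Hilbert space. Tightness of both parts and the multivariate central limit theorem give the convergence of $\mathbb G_n$ to a continuous Gaussian process.

\paragraph{Step 7: conclusion.}
Over the three rotations, each fold fits the weights once and solves \eqref{eq:ee} once. The average of the first terms in \eqref{eq:split} is thus $n^{-1/2}\mathbb G_n+o_p(n^{-1/2})$, uniformly on $\cZ$. By \eqref{eq:bias2}, each fit is uniformly consistent on $\cZ$, so clipping is inactive with probability tending to one. Now \eqref{eq:bias2} proves (b), and \eqref{eq:bias1} proves \eqref{eq:main}.

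With known weights, \eqref{eq:mean} vanishes. The excluded events have total probability at most $C/n$, and the error is bounded on them because of clipping. Elsewhere, the remainders in Steps 2--5 are at most $Cn^{-1/2}$ in expected supremum norm. The same holds for \eqref{eq:centered} by the maximal inequality in Step 6. Clipping does not increase the error, so the risk bound in (a) follows. \qed

\subsection{Proof of Corollary \ref{cor:band}}

Averaging \eqref{eq:main} over the batches gives the same expansion for $\overline m$. The processes $\sqrt{n/K}(\wh m_j-m)$ converge jointly to independent copies of $\mathbb G$, and an orthogonal transformation preserves their joint limit law. The first transformed process is $\pm\sqrt n(\overline m-m)$. The others do not involve $m$, and the largest of their supremum norms is $\sqrt n\,\wh c$. The supremum norm of a nonzero centered Gaussian element of $C(\cZ)$ has no atoms (Davydov et al., 1998, Section 11). By symmetry, the first norm is the largest with limiting probability $1/K$. \qed

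\section{Examples and lower bounds}
\label{app:lower}

\subsection{A family of laws satisfying the difference model}

Use the trial design of Theorem \ref{thm:lower}. Any density for $U$ that is constant on $[1/2,1)$ arises from event histories. If $U=u_q(t)$, let event $q$ occur at time $t$ and let no other event occur before $L$. If $U\ge1/2$, let no event occur before $L$.

Fix a nonzero smooth function $\upsilon$ supported in $(0,1)$, with $|\upsilon''|,|\upsilon'''|\le1/2$. Put $c_0=\int(\upsilon'')^2$. For an interval $J$ with left endpoint $u_J$, define
\[
\upsilon_{1J}(u)=\upsilon''\{(u-u_J)/|J|\},\qquad \upsilon_{0J}(u)=\upsilon'''\{(u-u_J)/|J|\}.
\]
For disjoint intervals $J\subseteq[0,1/2)$ and functions $|y_{cJ}|\le1$, let
\[
f(u\mid c,v)=1+\sum_Jy_{cJ}(v)\upsilon_{cJ}(u).
\]
This is a density with values in $[1/2,3/2]$. The primitive of $\upsilon_{0J}$ is $|J|\upsilon_{1J}$, and $\upsilon_{1J}$ is orthogonal to $1$ and $u$. Hence
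\begin{equation}
\mu\{(1,v),(0,v')\}=\tfrac12+c_0\sum_J|J|^2y_{1J}(v)y_{0J}(v').
\label{eq:example}
\end{equation}
Take two intervals $J,J'$ of equal length, with
\[
y_{cJ}(v)=\epsilon\cos(2\pi k^\top v+c\vartheta),\qquad y_{cJ'}(v)=\epsilon\sin(2\pi k^\top v+c\vartheta),\qquad c=0,1 .
\]
They contribute $c_0|J|^2\epsilon^2\cos\{2\pi k^\top(v-v')+\vartheta\}$ to \eqref{eq:example}. If $\epsilon=(1+|k|)^{-\alpha}$, these functions have H\"older constants of order $\alpha$ bounded in terms of $d$. Using one such pair for each frequency shows that $\mathcal M_\alpha$ realizes every function
\[
m(z)=\tfrac12+\sum_kt_k\cos(2\pi k^\top z+\vartheta_k)\qquad\text{with }t_k\ge0,\quad \sum_k(1+|k|)^\alpha t_k^{1/2}\le c_0^{1/2}/4 .
\]
This proves the claim about smooth functions in Section \ref{sec:model}.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $P_*$ be the law with $f=1$. Let $P_{k,\epsilon,\vartheta}$ use one pair of intervals of length $1/4$, so that $m(z)=1/2+c_1\epsilon^2\cos(2\pi k^\top z+\vartheta)$ with $c_1=c_0/16$. For (a)--(c) we use Le Cam's method in the following form (Tsybakov, 2009, Chapter 2). Suppose that the target is constant over a mixture of $n$-sample laws and differs by $\Delta$ from its value at a reference law. If the likelihood ratio of the mixture has second moment at most $C$ under the reference law, then every estimator has risk at least a constant multiple of $\Delta$.

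(a) Take $k=0$, $\epsilon=1$, and $\vartheta=\pi/2$ or $\pi/2+n^{-1/2}$. The targets differ by at least $n^{-1/2}/C$, and the second moment is at most $(1+C/n)^n$.

(b) Mix $P_{k,1,0}$ uniformly over $k=(4l,0,\ldots,0)$, $l=1,\ldots,K$. The target differs by $c_1$ from that of $P_*$. Perturbations at distinct $k$ are orthogonal on $\cV$, so the second moment is at most $1+2^n/K$. Take $K=2^n$.

(c) Let $\varsigma$ be a nonzero smooth function supported in $(0,1)^d$, with $|\varsigma|\le1$. Use the single interval $J=[0,1/2)$ and
\[
y_{1J}(v)=y_{0J}(v)=K^{-\alpha}\sum_{l\in\{0,\ldots,K-1\}^d}\varepsilon_l\,\varsigma(4Kv-l),
\]
with independent uniform signs $\varepsilon_l$. These laws belong to $\mathcal P_\alpha$. By \eqref{eq:gw} and \eqref{eq:example}, $m(0)-1/2$ is a fixed positive multiple of $K^{-2\alpha}$ for every choice of signs. For an independent copy $\varepsilon'$ and a constant $c_2$, the second moment under $P_*$ is
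\[
E\big(1+c_2K^{-2\alpha-d}\varepsilon^\top\varepsilon'\big)^n\le\exp(Cn^2K^{-4\alpha-d}).
\]
Take $K=\lceil n^{2/(4\alpha+d)}\rceil$.

(d) Put $t=n^{-2/d}/16$. The event that $|Z_{ij}|>t$ for all $i\ne j$ has probability at least $1-n^2(8t)^d\ge1/2$. Let $\varpi_0$ be the self-convolution of a smooth even function, supported in $[-1,1]^d$ and normalized by $\varpi_0(0)=1$. Then $\varpi(z)=\varpi_0(z/t)$ has nonnegative, even Fourier coefficients, and
\[
\Lambda=\sum_k(1+|k|)^{2\alpha}\varpi[k]\le Ct^{-2\alpha}.
\]
Give prior mass $(1+|k|)^{2\alpha}\varpi[k]/\Lambda$ to the law $P_{k,\epsilon,0}\in\mathcal M_\alpha$ with $\epsilon=(1+|k|)^{-\alpha}$. The prior mean of $m(z)$ is $1/2+c_1\varpi(z)/\Lambda$.

On the event above, this prior mean equals $1/2$ at every observed difference. Within an arm, $E(H_{ij}\mid X_i,X_j)=1/2$ under all these laws, because each $\upsilon_{cJ}$ is orthogonal to $1$, to $u$ and to its own primitive. Given such covariates, the estimator therefore has the same mean under the prior mixture as under $P_*$. The corresponding means of $m(0)$ differ by $c_1/\Lambda$. The risk at $P_*$ and the prior average risk thus sum to at least $c_1/(2\Lambda)\ge n^{-4\alpha/d}/C$. \qed

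\end{document}
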